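\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal L}
\newcommand{\cO}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{The hardest multiscale spectra and sharp limits\\ for multirate gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much a first-order method can gain from a multiscale Hessian spectrum. We consider quadratic losses whose eigenvalues lie in $m$ clusters, with a given global condition number and a given product of local condition numbers. We find the worst-case number of gradients per digit of accuracy up to an absolute constant, uniformly in the number, widths and separation of the clusters. The worst case is realized, up to that constant, by a geometric cascade of equal clusters, and its cost per additional scale solves an explicit theta-function equation. Among spectra that are periodic under dilation, the cascade is the exact and unique extremizer. The result gives the best possible improvement of multirate gradient descent, the number of scales at which all advantage over classical acceleration disappears, and the amount of coupling between scales that a complexity linear in $m$ can tolerate.
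\end{abstract}

\section{Introduction}

Data whose variances differ by orders of magnitude across directions lead to losses whose Hessian eigenvalues fall into separated groups. A single learning rate serves only the largest group well. Schedules that mix small and very large rates can do much better.

He, Liu and Tsai~\cite{HLT} turn this observation into multirate gradient descent (MrGD), which uses one learning rate for each of $m$ eigenvalue clusters. They evaluate it on a model spectrum in which all clusters have the same condition number $\kappa_c$ and consecutive clusters differ by the same factor $r$. We call this spectrum a \emph{cascade}. As $r\to0$, MrGD reaches accuracy $\eps$ on a cascade with
\begin{equation}\label{eq:mrgd}
\cO\big((\eta\kappa_c|\log r|)^{m-1}|\log\eps|\big)
\end{equation}
gradients, where $\eta>1$ is a constant. They also observe that the cost drops to $\cO(m|\log\eps|)$, the cost of multigrid, as $\eta\kappa_c\to1$.

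How far can these results be improved? The bound~\eqref{eq:mrgd} is exponential in $m$, so the quantity that matters is its base. Constants that depend on $m$, as in the existing bounds, hide that quantity. One may also ask whether the cascade is representative, or whether an uneven placement of clusters could be much harder.

We answer both questions. There is an explicit exponent $\alpha=\alpha(r,\kappa_c)\in(0,\frac12]$ such that the optimal coefficient of $|\log\eps|$ on the cascade is, up to absolute constants,
\begin{equation}\label{eq:Psi}
\Psi(m,r,\kappa_c):=\frac{\sinh\big(m\alpha|\log r|\big)}{|\log(r\kappa_c)|+1/\alpha}.
\end{equation}
No rearrangement of the clusters, and no redistribution of their logarithmic widths, raises the cost by more than an absolute factor.

The contributions of this paper are the following.
\begin{enumerate}
\item We prove that every deterministic first-order method needs $\frac15\Psi|\log\eps|$ gradients on the cascade. On every spectrum with the same parameters, gradient descent with a suitable schedule needs at most $(60+o(1))\Psi|\log\eps|$ as $\eps\to0$ (Theorem~\ref{thm:main}).
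\item We prove an extremal theorem with no loss of constants: among dilation-periodic spectra with a given density of clusters and a given filling fraction, the cascade alone has the largest growth exponent (Theorem~\ref{thm:extremal}).
\item We deduce sharp limits in three regimes. For wide gaps, the factor $\eta\kappa_c$ in~\eqref{eq:mrgd} can be lowered to $1/\log\frac{\sqrt{\kappa_c}+1}{\sqrt{\kappa_c}-1}$ and no further. For many clusters filling a fixed fraction of the logarithmic range, the advantage over $\sqrt\kappa$ ends at $m\asymp\log^2\kappa$, where $\kappa$ is the global condition number. For fixed $r$, a cost linear in $m$ requires both the cluster widths and the coupling between scales to be $e^{-\Omega(m^2)}$.
\end{enumerate}

\subsection{Related Work}

\paragraph{Gradient methods for clustered spectra.}
The closest work is that of Kelner, Marsden, Sharan, Sidford, Valiant and Yuan~\cite{Kelner}. Their accelerated big-step-little-step method (AcBSLS) depends on the product of the square roots of the local condition numbers, and it applies to separable non-quadratic losses. By estimating a Green's function they prove a lower bound with the same product, provided all local condition numbers are at least $2$. Their bound already shows that the power $m-1$ of the logarithm in~\eqref{eq:mrgd} is necessary. They treat $m$ as a constant, and for wide gaps their two bounds differ by a factor larger than $m^{m-1}$; see Table~\ref{tab:comp}.

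Cyclical schedules for spectra with a gap are studied in~\cite{Goujaud,Oymak}, and a multi-cluster upper bound for conjugate gradients is given in~\cite{Soliman}. That the positions of clusters matter, and not just their number, is emphasized in~\cite{Carson}. Musco, Musco and Sidford~\cite{MMS} show that $\cO(\log\kappa\log(1/w))$ tiny intervals of width $w$ can force polynomial degree $\Omega(\kappa^{1/5})$. We know of no earlier two-sided bound that is uniform in the number and widths of the clusters.

\paragraph{Potential theory on several intervals.}
The reductions from first-order methods to polynomials~\cite{Nemirovsky} and from polynomials to Green's functions~\cite{DTT} are classical. The Green's function of several intervals has a Schwarz--Christoffel representation with one implicit parameter per gap~\cite{Widom}, and explicit estimates are known for two intervals~\cite{Schiefermayr}. We use a dilation-periodic version of this representation. Positive harmonic functions in dilation-invariant domains are studied in~\cite{ADP}, and Azarin and Gol'dberg~\cite{AG} bound their order from below by symmetrization.

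We need a bound from above. For this we adapt Dubinin's dissymmetrization~\cite{Dubinin}, which Haliste~\cite{Haliste} used to show that equal, equally spaced arcs maximize capacity on a circle; see also~\cite{DK}. Capacity is governed by a Dirichlet integral, whereas our exponent comes from a non-self-adjoint problem. We therefore apply the rearrangement to an energy of two functions, in the spirit of the variational principles of Donsker--Varadhan~\cite{DV} and Holland~\cite{Holland}.

\section{The cost of a multiscale spectrum}

In this section we fix the model and define the exponent in~\eqref{eq:Psi}. Consider the loss
\begin{equation}\label{eq:loss}
\cL(\theta)=\tfrac12\theta^TA\theta-\xi^T\theta,\qquad\theta\in\R^d,
\end{equation}
with $A$ symmetric and with minimizer $\theta^*$.

\begin{assumption}\label{asm:spectrum}
The eigenvalues of $A$ lie in a known set $E=\bigcup_{i=1}^m[a_i,b_i]$, where $0<a_1<b_1<\dots<a_m<b_m$. The local condition numbers are $\kappa_i=b_i/a_i$ and the global one is $\kappa=b_m/a_1$.
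\end{assumption}

\begin{definition}\label{def:type}
For $m\ge2$, the \emph{type} $(m,r,\kappa_c)$ of $E$ is given by
\[
\kappa_c=(\kappa_1\cdots\kappa_m)^{1/m},\qquad \kappa=\kappa_c\,r^{1-m}.
\]
Then $1<\kappa_c<1/r$. We write
\[
h=\log(1/r),\qquad \ell=\log\kappa_c,\qquad \gamma=h-\ell,
\]
so $\ell$ and $\gamma$ are the mean logarithmic lengths of the clusters and of the gaps. The \emph{cascade} of this type is $E_m^\star=\bigcup_{j=0}^{m-1}r^{-j}[1,\kappa_c]$, or any dilate of it.
\end{definition}

Fixing the type is the same as fixing $m$, $\kappa$ and $\prod_i\kappa_i$. The cascade is the spectrum of~\cite[Assumption~3.7]{HLT}, except that we do not require $r$ to be small.

\subsection{Gradient complexity}

Let $N(E,\eps)$ be the least $n$ such that, in every dimension, some deterministic method queries $(\cL,\nabla\cL)$ at $n$ points and returns $\theta$ with $\|\theta-\theta^*\|\le\eps\|\theta^*\|$ for all losses satisfying Assumption~\ref{asm:spectrum}. Queries may be adaptive and need not lie in the span of past gradients. Arithmetic is exact. Let $g_E$ be the Green's function of the complement of $E$ with pole at infinity, and put
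\[
T(E):=1/g_E(0).
\]
Both $N$ and $T$ are invariant under dilation of $E$. The next proposition is an explicit form of classical facts~\cite{Nemirovsky,DTT}.

\begin{proposition}\label{prop:reduction}
Let $0<\eps<1$. Then $N(E,\eps)$ is the least degree of a polynomial $p$ with $p(0)=1$ and $|p|\le\eps$ on $E$. It is attained by gradient descent with predetermined learning rates in $[1/b_m,1/a_1]$, taken in any order. With $w=\min_i(\kappa_i-1)$ and any $\tau\in(0,1)$,
\begin{equation}\label{eq:NT}
T(E)\log\frac1\eps\ \le\ N(E,\eps)\ \le\ 1+\frac{T(E)}{1-\tau}\log\frac{\kappa^3}{\tau^2w\,\eps}.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:reduction}.
\end{proof}

Thus $T(E)$ is the optimal coefficient of $|\log\eps|$. The task is to estimate it uniformly in $E$.

\subsection{The growth factor of a cascade}

\begin{definition}\label{def:alpha}
Let $\vartheta(z)=\prod_{j\ge0}(1-r^jz)(1-r^{j+1}/z)$, and let $c\in(r\kappa_c,1)$ solve
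\begin{equation}\label{eq:theta}
\int_{r\kappa_c}^1\frac{\vartheta(x/c)}{\sqrt{\vartheta(x)\,\vartheta(x/\kappa_c)}}\,\frac{dx}{x}=0 .
\end{equation}
The \emph{growth factor} $\Lambda$ and the \emph{growth exponent} $\alpha=\alpha(r,\kappa_c)$ are defined by
\[
\Lambda=r^{-\alpha}=\sqrt{\kappa_c}/c .
\]
\end{definition}

The following estimates make $\alpha$ easy to use. We write $g_c=\log\frac{\sqrt{\kappa_c}+1}{\sqrt{\kappa_c}-1}$ for the Chebyshev rate of a single cluster.

\begin{proposition}\label{prop:alpha}
Equation~\eqref{eq:theta} has exactly one solution in $(r\kappa_c,1)$, and $0<\alpha\le\frac12$. For all $r$ and $\kappa_c$,
\begin{equation}\label{eq:cot}
\left|\frac{\pi\cot\pi\alpha}{\alpha h}-\log\frac1{\sin\frac{\pi\ell}{2h}}\right|\le\frac h4 .
\end{equation}
If $\gamma\ge1$, then also
\begin{equation}\label{eq:wide}
\big|\,g_c\,(\Lambda-2+\Lambda^{-1})-h\,\big|\le3\kappa_c .
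\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

\section{Limits of multirate gradient descent}

\subsection{Sharp bounds for quadratic problems}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every type $(m,r,\kappa_c)$ with $\kappa\ge2$,
\[
\tfrac15\,\Psi(m,r,\kappa_c)\ \le\ T(E_m^\star)\ \le\ \sup_{E\text{ of type }(m,r,\kappa_c)}T(E)\ \le\ 60\,\Psi(m,r,\kappa_c).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We denote the supremum by $T^\star$. For fixed $r$ and $\kappa_c$ the theorem gives $(T^\star)^{1/m}\to\Lambda$, so $\Lambda$ is the exact price of one more scale.

The upper bound cannot afford to lose a constant per cluster. It rests on an exact inequality for infinite spectra. Given $E$ and $Q>\kappa$, consider the \emph{periodic spectrum} $F=\bigcup_{j\in\Z}Q^jE$. Lemma~\ref{lem:martin} shows that there is a unique exponent $\alpha(F)$ for which some positive harmonic function $M$ on $\C\setminus\overline F$, vanishing on $\overline F$, satisfies $M(Qz)=Q^{\alpha(F)}M(z)$. For the infinite cascade $F^\star=\bigcup_{j\in\Z}r^{j}[1,\kappa_c]$, this exponent is $\alpha(r,\kappa_c)$.

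\begin{theorem}\label{thm:extremal}
Fix $0<\ell<h$, and let $r=e^{-h}$, $\kappa_c=e^\ell$. Let $F$ be a periodic spectrum with logarithmic period $P=\log Q$ and with $m$ clusters per period, of condition numbers $\kappa_1,\dots,\kappa_m$. If
\begin{equation}\label{eq:densities}
\frac mP\le\frac1h\qquad\text{and}\qquad\frac1P\sum_{i=1}^m\log\kappa_i\le\frac\ell h,
\end{equation}
then $\alpha(F)\le\alpha(r,\kappa_c)$. When both conditions in~\eqref{eq:densities} are equalities, $\alpha(F)=\alpha(r,\kappa_c)$ holds only if $F$ is a dilate of $F^\star$.
\end{theorem}
\begin{proof}
We express the exponent as a minimal energy, and fold the minimizer for $F^\star$ into a competitor for $F$. For details, see Appendix~\ref{app:extremal}.
\end{proof}

\begin{remark}
By Proposition~\ref{prop:reduction}, repeating a sufficiently long optimal schedule brings the cost per digit arbitrarily close to $T(E)$. Like MrGD, this scheme is periodic, uses no momentum, and can be taken monotone within a period. It differs only in allowing several learning rates per cluster.
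\end{remark}

\subsubsection{Comparison with existing methods}

Table~\ref{tab:comp} lists the bounds for a cascade. We now specialize Theorem~\ref{thm:main} to compare it with MrGD, with classical acceleration, and with multigrid.

\begin{table}[ht]
\centering\small
\caption{The coefficient of $|\log\eps|$ on a cascade. The lower bound of~\cite{Kelner} is stated there for the gradient norm.}
\label{tab:comp}
\medskip
\begin{tabular}{lll}
\toprule
& Coefficient & Range\\
\midrule
Chebyshev iteration & $\cO(\sqrt\kappa)$ & all parameters\\
MrGD~\cite{HLT} & $\cO\big((\eta\kappa_c|\log r|)^{m-1}\big)$ & $r\to0$\\
AcBSLS~\cite[Theorem~1.6]{Kelner} & $\cO\big(\kappa_c^{m/2}\log^{m-1}\kappa\big)$ & $m$ constant\\
Lower bound~\cite[Theorem~1.7]{Kelner} & $\frac18\kappa_c^{m/2}\big(0.03\log\frac{16}{r\kappa_c}\big)^{m-1}$ & $\kappa_c\ge2$\\
Optimal (Theorem~\ref{thm:main}) & between $\frac15\Psi$ and $60\Psi$ & $\kappa\ge2$\\
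\bottomrule
\end{tabular}
\end{table}

\begin{corollary}[Wide gaps]\label{cor:wide}
Fix $\kappa_c>1$. For all sufficiently small $r$, uniformly in $m\ge2$,
\[
T^\star\asymp\frac1{g_c}\left(\frac{|\log r|+\cO(1)}{g_c}\right)^{m-1}.
\]
The constants in $\asymp$ are absolute, and the $\cO(1)$ term is bounded in terms of $\kappa_c$ only.
\end{corollary}
\begin{proof}
By~\eqref{eq:wide}, $\Lambda=(h+\cO(1))/g_c\to\infty$. Hence $\gamma+1/\alpha=\gamma+h/\log\Lambda\sim h$, and $\Psi\sim\Lambda^m/(2h)\sim\Lambda^{m-1}/(2g_c)$ uniformly in $m$.
\end{proof}

So the best replacement for $\eta\kappa_c$ in~\eqref{eq:mrgd} is $1/g_c$. Since $1/g_c\sim\frac12\sqrt{\kappa_c}$ for large $\kappa_c$, the sharp value of the constant $0.03$ in Table~\ref{tab:comp} is $\frac12$ in this limit.

With many clusters, the product $\prod_i\sqrt{\kappa_i}$ is no longer a guide to the cost.

\begin{corollary}[Many scales]\label{cor:many}
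Fix $\varphi\in(0,1)$ and suppose that $\prod_i\kappa_i=\kappa^\varphi$. As $\kappa\to\infty$ and $m/\log\kappa\to\infty$,
\[
T^\star\asymp\sqrt\kappa\,\exp\left(-(1+o(1))\,\frac{\log^2\kappa}{2\pi^2m}\,\log\frac1{\sin(\pi\varphi/2)}\right).
\]
In this range, $T^\star=o(\sqrt\kappa)$ if and only if $m=o(\log^2\kappa)$.
\end{corollary}
\begin{proof}
We have $\ell=\varphi\log\kappa/m$ and $\gamma=(1-\varphi)\log\kappa/(m-1)$. Thus $h\sim\log\kappa/m\to0$ and $\ell/h\to\varphi$. By~\eqref{eq:cot}, $\alpha\to\frac12$ and $2\pi^2(\frac12-\alpha)\sim h\log(1/\sin(\pi\varphi/2))$. Since $mh=\log\kappa+\gamma$, we have $\Psi\asymp\kappa^\alpha$.
\end{proof}

For example, a spectrum with about $\log^2\kappa$ clusters may leave $99\%$ of its logarithmic range empty and still allow only a constant-factor gain over Chebyshev iteration.

Finally we consider the limit $\kappa_c\to1$, in which MrGD matches multigrid for each fixed $m$. Here we determine the cost at every accuracy.

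\begin{corollary}[Narrow clusters]\label{cor:narrow}
Fix $r\le\frac12$ and write $\kappa_c=1+e^{-\beta}$. There is $\beta_0(r)$ such that, for $m\ge2$, $\beta\ge\max(m,\beta_0)$ and $0<\eps\le\frac12$,
\[
N(E_m^\star,\eps)\asymp\left(1+\frac{|\log\eps|}{\beta}\right)\sqrt\beta\,\sinh\left(m\sqrt{|\log r|/\beta}\right),
\]
with constants depending only on $r$. In particular, the bound $\cO(m|\log\eps|)$ is achievable uniformly in $m$ and $\eps$ if and only if $\beta=\Omega(m^2)$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:narrow}.
\end{proof}

\subsection{Limits for convex problems}

The convex class of~\cite[Assumption~3.10]{HLT} bounds the diagonal blocks of the Hessian by the clusters, and its off-diagonal blocks by a \emph{cross-spectrum} $\delta$. This class contains the quadratics above, so all our lower bounds apply to it. The cross-spectrum also has a cost of its own. To isolate it, we shrink every cluster to a known point.

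\begin{assumption}\label{asm:cross}
The loss is in $C^2(\R^d)$, and there is an orthogonal matrix with row blocks $\Pi_1,\dots,\Pi_m$, unknown to the method, such that for all $\theta$,
\[
\Pi_i\nabla^2\cL(\theta)\Pi_i^T=r^{i-1}I,\qquad\|\Pi_i\nabla^2\cL(\theta)\Pi_j^T\|\le\delta\quad(i\ne j).
\]
\end{assumption}

For $\delta=0$, the $m$ learning rates $r^{1-i}$ give the exact minimizer. Let $N_\delta$ be the number of queries needed to reach $\eps=\frac12$ on this class, defined in the same way as $N$.

\begin{corollary}\label{cor:cross}
Fix $r\le\frac12$. There are $c_0,C_0>0$ such that, for all large $m$ and all $0<\delta\le r^{4m}$,
\[
c_0\,m\exp\left(\frac{c_0\,m}{\sqrt{\log(1/\delta)}}\right)\le N_\delta\le C_0\,m\exp\left(\frac{C_0\,m}{\sqrt{\log(1/\delta)}}\right).
\]
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cross}.
\end{proof}

A cross-spectrum $\delta=r^{4m}$, far below the smallest eigenvalue, already raises the cost from $m$ to $e^{\Theta(\sqrt m)}$. The cost stays linear in $m$ exactly when $\delta=e^{-\Omega(m^2)}$.

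\section{Conclusion}

The cascade on which MrGD was analyzed is, up to an absolute constant, the hardest spectrum of its type. Its optimal cost is given by~\eqref{eq:Psi}, and gradient descent with a predetermined schedule attains it. Our lower bounds concern deterministic methods in unrestricted dimension, and our upper bounds concern quadratic losses in exact arithmetic. We have not determined the best absolute constants in Theorem~\ref{thm:main}.

\begin{thebibliography}{99}\small
\bibitem{ADP} V.~Azarin, D.~Drasin and P.~Poggi-Corradini. A generalization of trigonometric convexity and its relation to positive harmonic functions in homogeneous domains. \emph{J. Anal. Math.} 95, 2005.
\bibitem{AG} V.~Azarin and A.~Gol'dberg. A sharp inequality for the order of the minimal positive harmonic function in $T$-homogeneous domain. \emph{Mat. Fiz. Anal. Geom.} 11(4):375--379, 2004.
\bibitem{Carson} E.~Carson, J.~Liesen and Z.~Strako\v s. Towards understanding CG and GMRES through examples. arXiv:2211.00953.
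\bibitem{DV} M.~D. Donsker and S.~R.~S. Varadhan. On a variational formula for the principal eigenvalue for operators with maximum principle. \emph{Proc. Natl. Acad. Sci. USA} 72, 1975.
\bibitem{DTT} T.~A. Driscoll, K.-C. Toh and L.~N. Trefethen. From potential theory to matrix iterations in six steps. \emph{SIAM Review} 40, 1998.
\bibitem{Dubinin} V.~N. Dubinin. On the change in harmonic measure under symmetrization. \emph{Math. USSR-Sb.} 52(1):267--273, 1985.
\bibitem{DK} V.~N. Dubinin and D.~Karp. Two-sided bounds for the logarithmic capacity of multiple intervals. arXiv:0905.3283.
\bibitem{Goujaud} B.~Goujaud, D.~Scieur, A.~Dieuleveut, A.~Taylor and F.~Pedregosa. Super-acceleration with cyclical step-sizes. \emph{AISTATS}, 2022.
\bibitem{Haliste} K.~Haliste. On an extremal configuration for capacity. \emph{Ark. Mat.} 27:97--104, 1989.
\bibitem{HLT} J.~He, L.~Liu and R.~Tsai. Data-induced multiscale losses and efficient multirate gradient descent schemes. arXiv:2402.03021.
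\bibitem{Holland} C.~J. Holland. A minimum principle for the principal eigenvalue for second-order linear elliptic equations with natural boundary conditions. \emph{Comm. Pure Appl. Math.} 31, 1978.
\bibitem{Kelner} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant and H.~Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. \emph{COLT}, 2022. arXiv:2111.03137.
\bibitem{MMS} C.~Musco, C.~Musco and A.~Sidford. Stability of the Lanczos method for matrix function approximation. \emph{SODA}, 2018. arXiv:1708.07788.
\bibitem{Nemirovsky} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8, 1992.
\bibitem{Oymak} S.~Oymak. Super-convergence with an unstable learning rate. arXiv:2102.10734.
\bibitem{Ransford} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{Schiefermayr} K.~Schiefermayr. Estimates for the asymptotic convergence factor of two intervals. arXiv:1306.5866.
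\bibitem{Soliman} P.~Soliman, F.~Cumaru and A.~Heinlein. Sharpened PCG iteration bound for high-contrast heterogeneous scalar elliptic PDEs. arXiv:2511.12726.
\bibitem{Widom} H.~Widom. Extremal polynomials associated with a system of curves in the complex plane. \emph{Adv. Math.} 3:127--232, 1969.
\end{thebibliography}

\appendix

\section{Notation and standard facts}

We use basic potential theory as in~\cite{Ransford}. For a measure $\nu$ on $(0,\infty)$, write
\[
V_\nu(z)=\int\log|1-z/t|\,d\nu(t).
\]
The function $g=g_E$ is continuous on $\C$, zero on $E$, and positive and harmonic elsewhere. If $\mu_E$ is the equilibrium measure of $E$, then
\begin{equation}\label{eq:G1}
g=g(0)+V_{\mu_E}.
\end{equation}
Enlarging $E$ decreases $g$. In particular, $g(z)\ge\log(|z|/b_m)$. For an interval, $\cosh g_{[a,b]}(z)=(|z-a|+|z-b|)/(b-a)$. The Bernstein--Walsh inequality states that $|p(z)|\le e^{ng(z)}\max_E|p|$ for polynomials of degree at most $n$.

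\begin{lemma}\label{lem:green}
For $z\in\C$ and $x\ge0$,
\begin{equation}\label{eq:G2}
g(z)\le\sqrt{1+|z|/a_1}\;g(0),\qquad g(x)-g(0)\ge-\min(1,x/a_1)\,g(0).
\end{equation}
If $\nu$ is a finite positive measure on $E$ and $V_\nu$ is continuous, then
\begin{equation}\label{eq:G3}
\min_EV_\nu\le-\nu(E)\,g(0)\le\max_EV_\nu .
\end{equation}
\end{lemma}
\begin{proof}
The function $H(\zeta)=g(a_1(1-\zeta^2))$ is positive and harmonic for $\operatorname{Re}\zeta>0$. By Harnack's inequality, $H(\zeta)/\zeta$ is non-increasing on $(0,\infty)$. Since $g(z)\le g(-|z|)$ by~\eqref{eq:G1}, this gives the first bound. It also gives $g(x)\ge\sqrt{1-x/a_1}\,g(0)$ for $x<a_1$, which together with $g\ge0$ yields the second.

For~\eqref{eq:G3}, note that $V_\nu-\nu(E)g$ is harmonic off $E$, including at infinity, and equals $V_\nu$ on $E$. Apply the maximum principle at $z=0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:reduction} (reduction to polynomials)}\label{app:reduction}

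Let $\eps_n>0$ be the minimum of $\max_E|p|$ over polynomials of degree at most $n$ with $p(0)=1$.

\medskip\noindent\textbf{Step 1: gradient descent attains $\eps_n$.}
Write a minimizer as $p(x)=\prod_{k=1}^n(1-\eta_kx)$ with $\eta_k\in\C$. Since $|1-\eta_kx|=x|x^{-1}-\eta_k|$, projecting $\eta_k$ onto $[1/b_m,1/a_1]$ does not increase $|p|$ on $E$. Gradient descent from $0$ with the projected rates has error $-p(A)\theta^*$.

\medskip\noindent\textbf{Step 2: no method does better.}
By the optimality condition for uniform approximation, the minimizer also minimizes $\sum_j\pi_jp(t_j)^2$ for some probability weights $\pi_1,\dots,\pi_k>0$ at distinct points $t_j\in E$ where its modulus is $\eps_n$. Thus $\sum_j\pi_jp(t_j)^2\ge\eps_n^2$ for all competing $p$, which forces $k\ge n+1$.

Put $B=\operatorname{diag}(t_j)$ and $x^*=(\sqrt{\pi_j})_j$. Pass to the basis $e_1,\dots,e_k$ obtained by orthonormalizing $Bx^*,\dots,B^kx^*$. In this basis $B$ is tridiagonal. For $U\in\R^{2k\times k}$ with orthonormal columns $u_j$, let
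\[
A=t_1I+U(B-t_1I)U^T,\qquad\xi=\|Bx^*\|\,u_1 .
\]
The eigenvalues of $A$ lie in $E$ and do not depend on $U$, and $\theta^*=Ux^*$ has norm $1$.

Let $\theta_1,\dots,\theta_n$ be the queries and $\theta_{n+1}$ the output. Once $\theta_j$ is known, choose $u_j$ orthogonal to $\theta_1,\dots,\theta_j$ and to the earlier columns. Choose any remaining columns orthogonal to all the $\theta_j$. Then $U^T\theta_j\in\operatorname{span}(e_1,\dots,e_{j-1})$. So the answer at $\theta_j$ depends only on $u_1,\dots,u_j$, and the construction is consistent. Finally, $U^T\theta_{n+1}\in\operatorname{span}(Bx^*,\dots,B^nx^*)$. Hence $\|\theta^*-\theta_{n+1}\|\ge\|p(B)x^*\|\ge\eps_n$ for some competing $p$.

\medskip\noindent\textbf{Step 3: the bounds~\eqref{eq:NT}.}
The lower bound is the Bernstein--Walsh inequality at $0$. For the upper bound let $a_1=1$, choose new points $t_j$ with $\mu_E([1,t_j])=(j-\frac12)/n$, and put $p(z)=\prod_{j=1}^n(1-z/t_j)$. For $x\in E$ let $z=x+iy$ with $y=\tau^2w/\kappa\le1$.

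The counting function of the $t_j$ differs from $n\mu_E([1,t])$ by at most $\frac12$. The total variation of $t\mapsto\log|1-z/t|$ on $[1,\kappa]$ is at most $2\log(\kappa/y)+\log\kappa$. Integration by parts gives
\[
\log|p(x)|\le\log|p(z)|\le n\big(g(z)-g(0)\big)+\log(\kappa^{3/2}/y).
\]
The cluster containing $x$ has length at least $w$, so $\cosh g(z)\le1+2y/w$. Therefore
\[
g(z)\le2\tau/\sqrt\kappa\le\tau g_{[1,\kappa]}(0)\le\tau g(0).
\]
Thus $\eps_n\le\kappa^{5/2}\tau^{-2}w^{-1}e^{-(1-\tau)ng(0)}$, which implies the claim. \qed

\section{The growth exponent of a periodic spectrum}\label{app:growth}

\subsection{Construction}

\begin{lemma}\label{lem:martin}
Let $F=\bigcup_jQ^jE$, where $Q>\kappa$ and $m\ge1$. There are $\alpha(F)\in(0,\frac12]$ and a continuous $M=M_F:\C\to[0,\infty)$ with the following properties.
\begin{enumerate}
\item[(i)] $M$ vanishes exactly on $F\cup\{0\}$ and is harmonic elsewhere, $M(\bar z)=M(z)$, and $M(Qz)=Q^{\alpha(F)}M(z)$.
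\item[(ii)] $M$ is smooth in the closed upper half-plane, except at $0$ and at the endpoints of clusters. Near such an endpoint $e$, we have $M=\cO(|z-e|^{1/2})$ and $|\nabla M|=\cO(|z-e|^{-1/2})$.
\item[(iii)] $M=V_\nu$ for a positive measure $\nu$ on $F$ with $\nu(QS)=Q^{\alpha(F)}\nu(S)$ for Borel sets $S$. The restriction of $\nu$ to any cluster has a continuous potential.
\end{enumerate}
Property (i) determines $\alpha(F)$.
\end{lemma}

\begin{proof}
Define $\vartheta$ as in Definition~\ref{def:alpha}, with $1/Q$ in place of $r$. Its zeros are the points $Q^j$, all simple. It is positive on $(-\infty,0)$ and on $(1/Q,1)$, and $\vartheta(Qz)=-Qz\,\vartheta(z)$. Put $b_0=b_m/Q$. For $c_i\in[b_{i-1},a_i]$ let
\[
\Phi(z)=\prod_{i=1}^m\frac{\vartheta(z/c_i)}{\sqrt{\vartheta(z/a_i)\,\vartheta(z/b_i)}},\qquad z\in\C\setminus[0,\infty),
\]
with the branch that is positive on the negative axis. Then $\Phi(Qz)=Q^{\alpha(F)}\Phi(z)$, where we define
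\[
Q^{\alpha(F)}:=\prod_{i=1}^m\frac{\sqrt{a_ib_i}}{c_i}\in(1,Q).
\]

Consider the boundary values of $\Phi$ from above. On $(b_0,a_1)$, every linear factor under the square roots is positive, so $\Phi$ has the sign of $c_1-x$. The argument of $\Phi$ increases by $\pi/2$ at each endpoint of a cluster and decreases by $\pi$ at each $c_i$. Hence $\Phi$ is purely imaginary on the clusters, and on $(b_{i-1},a_i)$ it is real with the sign of $c_i-x$.

The integral $\int_{b_{i-1}}^{a_i}\Phi(x)\,dx/x$ is continuous in $(c_1,\dots,c_m)$. It is negative when $c_i=b_{i-1}$ and positive when $c_i=a_i$. By the Poincar\'e--Miranda theorem, we can choose interior points $c_i$ so that all $m$ integrals vanish.

Set $M(z)=\operatorname{Re}\int_0^z\Phi(\zeta)\,d\zeta/\zeta$. This extends continuously to $\C$ and has the symmetry and homogeneity in (i). It is constant on each cluster and takes equal values at the two ends of each gap. So it is constant on $F$, and by homogeneity the constant is $0$. This gives (ii). On a gap, $M$ first increases and then decreases, so it is positive there. It is harmonic across the gap by reflection. It is also positive on the negative axis. Since $M=\cO(|z|^{\alpha(F)})$ with $\alpha(F)<1$, the Phragm\'en--Lindel\"of principle gives $M>0$ in the upper half-plane. This proves (i). Harnack's inequality for $M(-\zeta^2)$ in the right half-plane gives $\alpha(F)\le\frac12$.

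Away from $0$ we have $\Delta M=2\pi\nu$, where $d\nu=|\Phi(t)|\,dt/(\pi t)$ on $F$. This density has only inverse square-root singularities, so each cluster has a continuous potential. The integral $V_\nu$ converges and has the same homogeneity as $M$. Thus $M-V_\nu$ is harmonic on $\C\setminus\{0\}$ and is $\cO(|z|^{\alpha(F)})$ at both $0$ and $\infty$. It therefore vanishes, which proves (iii).

Finally, let $M_1,M_2$ satisfy (i) with exponents $\alpha_1<\alpha_2$, and take $R$ in a gap. On $|z|=RQ^j$ we have $M_1\le CQ^{j(\alpha_1-\alpha_2)}M_2$, with $C$ independent of $j$. The maximum principle extends this to $|z|\le RQ^j$. Letting $j\to\infty$ gives $M_1=0$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:alpha}}

For $E=I:=[1,\kappa_c]$ and $Q=1/r$, the condition on $c_1$ above is~\eqref{eq:theta}. So a solution exists, every solution gives $\alpha=\alpha(F^\star)\in(0,\frac12]$, and the solution is therefore unique. By Lemma~\ref{lem:martin}(iii),
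\begin{equation}\label{eq:balance}
\sum_{j\in\Z}\Lambda^j\int_I\log|1-r^jx/t|\,d\nu(t)=0\qquad(x\in I).
\end{equation}

\medskip\noindent\textbf{Proof of~\eqref{eq:cot}.}
Let $\mathcal K(y)=\sum_{j\in\Z}e^{-\alpha(y+jh)}\log|1-e^{y+jh}|$. Let $\tilde\nu$ be the probability measure on $[0,\ell]$ obtained by normalizing $t^{-\alpha}d\nu(t)$ on $I$ and substituting $t=e^{s'}$. Multiplying~\eqref{eq:balance} by $x^{-\alpha}$ gives
\[
\int\mathcal K(s-s')\,d\tilde\nu(s')=0\qquad(0\le s\le\ell).
\]
Recall the Mellin transform $\int_0^\infty x^{-\zeta-1}\log|1-x|\,dx=\frac\pi\zeta\cot\pi\zeta$, valid for $0<\operatorname{Re}\zeta<1$. It shows that the Fourier coefficients of the $h$-periodic function $\mathcal K$ are
\[
\widehat{\mathcal K}(n)=\frac{\pi\cot(\pi\alpha+2\pi^2in/h)}{\alpha h+2\pi in}.
\]
Since $|\cot z+i|\le2/(e^{2\operatorname{Im}z}-1)\le1/\operatorname{Im}z$ in the upper half-plane, we get for $n\ge1$
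\[
\left|\widehat{\mathcal K}(\pm n)+\frac1{2n}\right|\le\frac h{4\pi^2n^2}+\frac{\alpha h}{4\pi n^2}.
\]
These errors sum to at most $(1+\pi\alpha)h/12<h/4$. The function $\log|1-e^{2\pi iy/h}|$ has mean zero and Fourier coefficients $-1/(2|n|)$. Hence, for $s\in[0,\ell]$,
\[
\left|\frac{\pi\cot\pi\alpha}{\alpha h}+\int\log\big|e^{2\pi is/h}-e^{2\pi is'/h}\big|\,d\tilde\nu(s')\right|\le\frac h4 .
\]
The points $e^{2\pi is/h}$ fill a circular arc of angle $2\pi\ell/h$, whose capacity is $\sin\frac{\pi\ell}{2h}$. Averaging in $s$ against the equilibrium measure of this arc turns the integral into the logarithm of the capacity. This is~\eqref{eq:cot}.

\medskip\noindent\textbf{Proof of~\eqref{eq:wide}.}
Normalize $\nu(I)=1$. For $x,t\in I$ and $k\ge1$, the assumption $\gamma\ge1$ gives
\[
\big|\log|1-r^{-k}x/t|-kh\big|\le\ell+1\le\kappa_c,\qquad\big|\log|1-r^kx/t|\big|\le2\kappa_cr^k\le2\kappa_c\Lambda^{-2k}.
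\]
Let $S=\sum_{k\ge1}k\Lambda^{-k}=(\Lambda-2+\Lambda^{-1})^{-1}$. Isolating the term $j=0$ in~\eqref{eq:balance}, we find $|V_{\nu|_I}+hS|\le3\kappa_cS$ on $I$. Since $g_I(0)=g_c$, inequality~\eqref{eq:G3} yields $|g_c-hS|\le3\kappa_cS$. \qed

\section{Proof of Theorem~\ref{thm:extremal} (extremality of the cascade)}\label{app:extremal}

We use coordinates $z=e^{s+i\omega}$ on the strip $\R\times[0,\pi]$. Call a pair of real functions $(\rho,\psi)$ on the strip \emph{admissible for $F$ with flux $K$} if:
\begin{itemize}
\item both are Lipschitz and $P$-periodic in $s$, and $\rho>0$ for $\omega>0$;
\item $\psi(s,0)=0$ and $\psi(s,\pi)=K$ for all $s$, and $\rho(s,0)=0$ for $s\in\log F$;
\item for almost every $s\in\log F$, both $\rho(s,\omega)$ and $\psi(s,\omega)$ are $o(\omega)$ as $\omega\to0$.
\end{itemize}
The energy of such a pair is
\[
\mathcal E(\rho,\psi)=\int_0^P\!\!\int_0^\pi\frac{|X|^2}{4\rho}\,d\omega\,ds,\qquad X=(\rho_s+\psi_\omega,\ \rho_\omega-\psi_s).
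\]

\begin{lemma}\label{lem:energy}
Let $v(s,\omega)=\log M_F(e^{s+i\omega})$. Every admissible pair satisfies
\[
\mathcal E(\rho,\psi)=KP\,\alpha(F)+\int_0^P\!\!\int_0^\pi\frac{|X-2\rho\nabla v|^2}{4\rho}\,d\omega\,ds .
\]
\end{lemma}
\begin{proof}
Since $e^v$ is harmonic, $\Delta v=-|\nabla v|^2$. Therefore
\[
\frac{|X|^2-|X-2\rho\nabla v|^2}{4\rho}=X\cdot\nabla v-\rho|\nabla v|^2=\partial_s(\rho v_s-\psi v_\omega)+\partial_\omega(\rho v_\omega+\psi v_s).
\]
Integrate over $[0,P]\times[t,\pi]$ with $t>0$. The vertical sides cancel because $\nabla v$ is periodic. On $\omega=\pi$ we have $v_\omega=0$ and $\int_0^Pv_s\,ds=P\alpha(F)$. So the integral equals
\[
KP\,\alpha(F)-\int_0^P(\rho v_\omega+\psi v_s)(s,t)\,ds .
\]

Let $d$ denote the distance to $\log F\times\{0\}$. Harnack's inequality gives $|\nabla v|\le2/d$, while $\rho$ and $\psi$ are $\cO(d)$. So the last integrand is bounded uniformly in $t$. For $s\notin\log F$ it tends to $0$ as $t\to0$, because $v_\omega$ and $\psi$ do. For almost every $s\in\log F$ it tends to $0$ by the third admissibility condition. Dominated convergence for this term, and monotone convergence for the two area integrals, complete the proof.
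\end{proof}

The next lemma is a form of Dubinin's dissymmetrization~\cite{Dubinin,Haliste}.

\begin{lemma}\label{lem:fold}
Let $x_1,\dots,x_m>0$ have sum $2mH$. There are continuous piecewise linear paths $\phi_i:[0,x_i]\to[0,H]$, with slopes $\pm1$ and vanishing at both ends, that together visit all but finitely many points of $[0,H]$ exactly $2m$ times. Each path reaches the height $\frac12\min_jx_j$.
\end{lemma}
\begin{proof}
For $m=1$, go up to $H$ and back. For $m>1$, order the lengths increasingly, so that $x_1\le2H\le x_m$. Let $\phi_1$ go up to $x_1/2$ and back. The lengths $x_2,\dots,x_{m-1},\,x_m+x_1-2H$ are all at least $x_1$ and have sum $2(m-1)H$. By induction they admit paths that all reach $x_1/2$. At a time when the last of these paths equals $x_1/2$, insert an excursion up to $H$ and back. This restores its length to $x_m$. The excursion and $\phi_1$ together cover $[0,H]$ twice.
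\end{proof}

We now prove the theorem, writing $\alpha=\alpha(r,\kappa_c)$.

\medskip\noindent\textbf{Step 1: the optimal pair for the cascade.}
Dilate $F^\star$ so that $\log F^\star=[\gamma/2,\,h-\gamma/2]+h\Z$. This set is symmetric about $0$. Let
\[
u^\pm(s,\omega)=M_{F^\star}(e^{\pm s+i\omega}),\qquad\rho=u^+u^- .
\]
The field $u^-\nabla u^+-u^+\nabla u^-$ is divergence free, so it equals $(\psi_\omega,-\psi_s)$ for some function $\psi$. This field and $\rho$ are $h$-periodic. By Lemma~\ref{lem:martin}(ii), $\nabla\rho$ and $\nabla\psi$ are bounded.

Away from the endpoints of clusters, $\psi_s$ vanishes on both edges of the strip, since at each such point either $u^\pm=0$ or $u^\pm_\omega=0$. We may thus take $\psi=0$ on the lower edge, and $\psi$ equals a constant $K$ on the upper edge. As $\psi_\omega$ is even and $h$-periodic in $s$, so is $\psi$. At interior points of a cluster, $u^\pm$ and $u_s^\pm$ are $\cO(\omega)$, so $\rho$ and $\psi$ are $\cO(\omega^2)$. Hence $(\rho,\psi)$ is admissible for $F^\star$.

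For this pair, $X=2u^-\nabla u^+=2\rho\nabla\log u^+$. Lemma~\ref{lem:energy} gives $\mathcal E(\rho,\psi)=Kh\alpha$, and in particular $K>0$. Both $\rho$ and $\psi$ are even in $s$, so the cross terms in $|X|^2$ at $s$ and $-s$ cancel. Thus
\begin{equation}\label{eq:half}
Kh\alpha=2\int_0^{h/2}\!\!\int_0^\pi\frac{|\nabla\rho|^2+|\nabla\psi|^2}{4\rho}\,d\omega\,ds .
\end{equation}

\medskip\noindent\textbf{Step 2: folding.}
Let $\sigma=mh/P\le1$. By~\eqref{eq:densities}, we can enlarge the intervals of $\log F$ periodically, keeping them disjoint, until their total length per period is $m\ell/\sigma$. The remaining gaps then have total length $m\gamma/\sigma$.

Multiply all these lengths by $\sigma$. Apply Lemma~\ref{lem:fold} to the enlarged intervals with $H=\ell/2$, and to the gaps with $H=\gamma/2$. Run the first family of paths upward from $\gamma/2$ and the second downward from $\gamma/2$, at speed $\sigma$. Concatenation gives a continuous $P$-periodic map
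\[
\phi:\R\to[0,h/2],\qquad|\phi'|=\sigma,\qquad\phi(\log F)\subset[\gamma/2,h/2].
\]
Almost every point of $[0,h/2]$ has $2m$ preimages per period. By periodicity, $m$ of them have $\phi'=\sigma$ and $m$ have $\phi'=-\sigma$.

\medskip\noindent\textbf{Step 3: comparison.}
Put $\tilde\rho(s,\omega)=\rho(\phi(s),\omega)$ and $\tilde\psi(s,\omega)=\psi(\phi(s),\omega)$. Apart from finitely many points per period, $\phi$ maps $\log F$ into the interior of $\log F^\star$. So this pair is admissible for $F$ with flux $K$. Its field is
\[
\tilde X=(\phi'\rho_s+\psi_\omega,\ \rho_\omega-\phi'\psi_s).
\]
At two preimages of the same point with opposite slopes, the values of $|\tilde X|^2$ add up to
\[
2\big(\sigma^2\rho_s^2+\rho_\omega^2+\sigma^2\psi_s^2+\psi_\omega^2\big)\le2\big(|\nabla\rho|^2+|\nabla\psi|^2\big).
\]
Lemma~\ref{lem:energy}, a change of variables and~\eqref{eq:half} now give
\[
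KP\,\alpha(F)\le\mathcal E(\tilde\rho,\tilde\psi)\le\frac m\sigma\,Kh\alpha=KP\alpha .
\]

Suppose that $\sigma=1$ and $\alpha(F)=\alpha$. Then $\tilde X=2\tilde\rho\nabla v$ almost everywhere. Over an interval on which $\phi(s)=s+s_0$, this says $\nabla v(s,\omega)=\nabla\log u^+(s+s_0,\omega)$. By unique continuation, $M_F(z)$ is a constant multiple of $M_{F^\star}(e^{s_0}z)$. Comparing zero sets gives $F=e^{-s_0}F^\star$. \qed

\section{Proof of Theorem~\ref{thm:main} (sharp complexity)}\label{app:main}

Write $\lambda=\alpha h=\log\Lambda$ and $D=\gamma+1/\alpha$, so that $\Psi=\sinh(m\lambda)/D$.

\subsection{The lower bound}

\noindent\textbf{Step 1: a test measure.}
Place the clusters of $F^\star$ at $I_j=e^{jh}[e^{\gamma/2},e^{h-\gamma/2}]$, and take $E_m^\star=I_0\cup\dots\cup I_{m-1}$. Let $M=V_\nu$ be given by Lemma~\ref{lem:martin}, normalized so that $\nu(I_j)=\Lambda^{j+1/2}$. The inversion $t\mapsto1/t$ maps $I_j$ to $I_{-j-1}$. Let $\mu$ be the sum of $\nu$ and its image under inversion, restricted to $(1,\infty)$. Then
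\[
\mu(E_m^\star)=\sum_{j=0}^{m-1}2\cosh\big((j+\tfrac12)\lambda\big)=\frac{\sinh m\lambda}{\sinh(\lambda/2)},\qquad\nu((0,1))=\frac1{2\sinh(\lambda/2)}.
\]
For $t<1$, use the identity $|1-x/t|\,|1-1/(xt)|=t^{-2}|1-xt|\,|1-t/x|$. With $B=\int_{t<1}\log(1/t)\,d\nu(t)$, it gives
\[
M(x)+M(1/x)=2B+\int\left(\log\Big|1-\frac xt\Big|+\log\Big|1-\frac1{xt}\Big|\right)d\mu(t).
\]
For $x\in E_m^\star$ the left side is $0$. The second logarithm is negative, and the first is negative when $t>\max E_m^\star$. Hence the restriction of $\mu$ to $E_m^\star$ has potential at least $-2B$ on $E_m^\star$. By~\eqref{eq:G3},
\[
T(E_m^\star)\ge\frac{\mu(E_m^\star)}{2B}=\frac{\sinh m\lambda}{\gamma/2+D_0}.
\]
Here $D_0$ is the $\nu$-average of $\log(b/t)$ over $(0,b]$, where $b=e^{-\gamma/2}$ is the right endpoint of $I_{-1}$.

\medskip\noindent\textbf{Step 2: $D_0\le5/\alpha$.}
Summing over the clusters gives $D_0\le\ell+h/(\Lambda-1)\le\ell+1/\alpha$. Since $1/\alpha\ge2$, this suffices when $\ell\le2$.

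If $\ell>2$, dilate so that $b=1$. Then $M=0$ on $[\frac16,\frac12]$. Let $H\ge0$ be the harmonic function in the unit disc with the same boundary values as $M$. The Poisson--Jensen formula reads
\[
H(x)-M(x)=\int_{t<1}\log\left|\frac{1-xt}{x-t}\right|d\nu(t),\qquad0\le x<1 .
\]
At $x=0$ it gives $H(0)=D_0\,\nu((0,1))$. For $x\in[\frac16,\frac12]$, Harnack's inequality gives
\[
\tfrac13H(0)\le H(x)\le\int_{t<1}\log\frac1{|x-t|}\,d\nu(t).
\]
The average of $\log(1/|x-t|)$ over $x\in[\frac16,\frac12]$ is at most $1+\log6<3$. Hence $D_0<9<5/\alpha$. This proves $T(E_m^\star)\ge\Psi/5$.

\subsection{The upper bound}

Let $E$ have type $(m,r,\kappa_c)$, with $a_1=1$ and $b_m=\kappa=e^{mh-\gamma}$. Write $g=g_E$.

\medskip\noindent\textbf{Step 1: periodization.}
Take $Q=\kappa e^D$ and $F=\bigcup_jQ^jE$. Then $P=mh+1/\alpha$, so~\eqref{eq:densities} holds. Theorem~\ref{thm:extremal} gives $Q^{\alpha(F)}\le Q^\alpha=e^{m\lambda+1}$.

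Normalize $\max_{|z|=1}M_F=1$. On $|z|=Q$ we have $M_F\le e^{m\lambda+1}$ and $g\ge\log(Q/\kappa)=D$. The function $M_F-e^{m\lambda+1}g/D$ is therefore nonpositive on the boundary of $\{|z|<Q\}\setminus E$. It is subharmonic there, so it is nonpositive on the whole disc. On $|z|=1$ we have $g\le\sqrt2\,g(0)$ by~\eqref{eq:G2}. Thus $1\le\sqrt2\,e^{m\lambda+1}g(0)/D$, and so
\begin{equation}\label{eq:exp}
T(E)\le4e^{m\lambda}/D .
\end{equation}
If $m\lambda\ge1$, the right side is at most $10\Psi$.

\medskip\noindent\textbf{Step 2: the case $m\lambda<1$.}
Let $k=\lceil1/(m\lambda)\rceil$ and $R=e^{mh}>\kappa\ge2$. The set $E'=\bigcup_{j=0}^{k-1}R^jE$ has type $(km,r,\kappa_c)$. Let $\nu'$ be the sum of the equilibrium measures of the $k$ sets $R^jE$. By~\eqref{eq:G1},
\[
V_{\nu'}(x)=\sum_{j=0}^{k-1}\big(g(x/R^j)-g(0)\big).
\]
Fix $x\in R^iE$. The terms with $j\le i-2$ are nonnegative by~\eqref{eq:G1}, since $x/R^j\ge R^2>2\kappa$. The terms with $j=i-1$ and $j=i$ are each at least $-g(0)$. By~\eqref{eq:G2}, a term with $j>i$ is at least $-R^{i+1-j}g(0)$, and these bounds sum to at least $-2g(0)$.

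So $V_{\nu'}\ge-4g(0)$ on $E'$, and~\eqref{eq:G3} gives $T(E)\le4T(E')/k$. Now apply~\eqref{eq:exp} to $E'$. Since $1\le km\lambda\le2$,
\[
T(E)\le16\,\frac{e^{km\lambda}}{km\lambda}\cdot\frac{m\lambda}D\le8e^2\,\frac{m\lambda}{D}\le60\,\Psi .
\]
This completes the proof. \qed

\section{Proofs for narrow and coupled clusters}

In this appendix $r\le\frac12$ is fixed, and implied constants may depend on it.

\subsection{Proof of Corollary~\ref{cor:narrow}}\label{app:narrow}

\noindent\textbf{Step 1: the cost per digit.}
Let $\lambda_0=\sqrt{h/\beta}$, and take $\beta_0$ large enough that $\lambda_0\le\frac12$. By~\eqref{eq:cot}, $1/(\alpha^2h)=\beta+\cO(1)$. Hence, for $\beta_0$ large, $\alpha h=\lambda_0(1+\cO(1/\beta))$ and $\gamma+1/\alpha\asymp\sqrt\beta$. As $m\le\beta$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:Tk}
T(E_k^\star)\asymp\beta^{-1/2}\sinh(k\lambda_0)\qquad(2\le k\le m).
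\end{equation}
The same holds for $k=1$, where $T=1/g_c\asymp1/\beta$.

Since $\log\kappa=\cO(\beta)$, the claimed upper bound follows from~\eqref{eq:NT} with $\tau=\frac12$. The lower bound in~\eqref{eq:NT} accounts for the term containing $|\log\eps|$. It remains to show that $n:=N(E_m^\star,\frac12)$ satisfies $n\gtrsim\sqrt\beta\sinh(m\lambda_0)$.

\medskip\noindent\textbf{Step 2: the cost of the first digit.}
We use the classical device of interpolation on a geometric progression. Let $p$ have degree $n$, with $p(0)=1$ and $|p|\le\frac12$ on $E_m^\star$. Put $q=p^5$ and $x_j=r^{-j}$. For $1\le k\le m$, the residue theorem gives
\begin{equation}\label{eq:residue}
\frac1{2\pi i}\oint_{|z|=x_k}\frac{q(z)\,dz}{z\prod_{j=0}^{k-1}(1-z/x_j)}=1-\sum_{j=0}^{k-1}L_j\,q(x_j),\qquad L_j=\prod_{\substack{0\le l<k\\l\ne j}}\Big(1-\frac{x_j}{x_l}\Big)^{-1}.
\end{equation}
Since $r\le\frac12$,
\[
\sum_j|L_j|\le\prod_{l\ge1}(1-2^{-l})^{-1}\sum_{j\ge0}\prod_{l=1}^j(2^l-1)^{-1}<3.5\cdot2.4<9 .
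\]
As $|q(x_j)|\le2^{-5}$, the right side of~\eqref{eq:residue} has modulus at least $\frac12$. The left side vanishes if $\deg q<k$. Taking $k=m$ gives $5n\ge m$, which settles the case $m\lambda_0\le2$.

If $m\lambda_0>2$, take $k=\lceil1/\lambda_0\rceil<m$. On $|z|=x_k$, the product in the integrand has modulus at least $\prod_{l=1}^k(2^l-1)\ge2^{k(k-1)/2}$. The top $m-k$ clusters form a dilate of $E^\star_{m-k}$ with left endpoint $x_k$. Applying the Bernstein--Walsh inequality and~\eqref{eq:G2} to this set, we obtain
\[
2^{k(k-1)/2-1}\le\max_{|z|=x_k}|q(z)|\le2^{-5}\exp\left(\frac{5\sqrt2\,n}{T(E_{m-k}^\star)}\right).
\]
So $n\gtrsim k^2\,T(E_{m-k}^\star)$. Here $k^2\asymp\beta$. Also $\sinh((m-k)\lambda_0)\gtrsim\sinh(m\lambda_0)$, because $k\lambda_0\le\frac32$ and $m\lambda_0>2$. The claim follows from~\eqref{eq:Tk}.

For the last sentence of the corollary, note that $\sqrt\beta\sinh(m\lambda_0)=\cO(m)$ exactly when $m\lambda_0=\cO(1)$. Values $\beta<m$ are excluded by the monotonicity of $N$ in $E$. \qed

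\subsection{Proof of Corollary~\ref{cor:cross}}\label{app:cross}

\noindent\textbf{Step 1: the lower bound.}
Let $E=\bigcup_{i=1}^{m-1}r^{i-1}[1,1+\delta^2]$. This is a cascade with $m-1$ clusters and $\beta=2\log(1/\delta)\ge m$. Each $t\in r^{i-1}[1,1+\delta^2]$ is an eigenvalue of
\[
\begin{pmatrix}r^{i-1}&y\\y&r^{i}\end{pmatrix},\qquad\text{where }y^2=(t-r^{i-1})(t-r^{i})\le\delta^2(1+\delta^2-r)\le\delta^2 .
\]
A direct sum of such matrices satisfies Assumption~\ref{asm:cross}, with blocks given by grouping equal diagonal entries. So for every $A$ with spectrum in $E$ there is a diagonal matrix $A'$, depending only on the eigenvalues of $A$, such that $A\oplus A'$ satisfies the assumption.

The hard instances of Appendix~\ref{app:reduction} have eigenvalues fixed in advance. An oracle for one of them therefore simulates an oracle for $\cL(\theta)+\frac12\theta'^TA'\theta'$, whose minimizer is $(\theta^*,0)$. Hence $N_\delta\ge N(E,\frac12)$.

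\medskip\noindent\textbf{Step 2: the upper bound.}
Under Assumption~\ref{asm:cross}, the function $\cL(\theta)-\frac12\sum_ir^{i-1}\|\Pi_i\theta\|^2$ is affine in each block separately, so it is a polynomial. Its Hessian is bounded, so $\cL$ is quadratic.

The off-diagonal part of the Hessian has norm at most $m\delta$. By Weyl's inequality, the eigenvalues lie in $\bigcup_ir^{i-1}[1-u,1+u]$, where
\[
u=m\delta r^{1-m}\le\delta r^{2-2m}\le\sqrt\delta/4 .
\]
This set is contained in a cascade $E'$ with $m$ clusters and $\beta=\frac12\log(1/\delta)\ge m$. Hence $N_\delta\le N(E',\frac12)$.

Both bounds now follow from Corollary~\ref{cor:narrow} and the inequalities $\frac12e^{x/2}\le\frac{\sinh x}{x}\le e^x$ for $x>0$. \qed

\end{document}
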